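# Minimax Multiply Robust Estimator for Off-Policy Evaluation with Large Action Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Off-Policy Evaluation (OPE) with many actions when $K$ action embeddings are available and only an unknown one of them is valid. Shimizu and Forastiere proposed the Marginalized Doubly Robust estimator for one embedding and suggested combining such estimators into a triply robust one. We determine what this costs, allowing the valid embedding to differ across $N$ user segments with $m$ records each. We propose the *Marginalized Multiply Robust (MMR)* estimator. Under a pairwise overlap condition, one explicit convex program gives both its error and the minimax error at every sample size, up to factors depending only on $K$ and two condition numbers. For a fixed finite design, the minimax error has one of three orders: $1/(Nm)$, $1/(m\min\{m,1+\log N\})$, or $1$. The middle order first appears with three embeddings, and for three we find its exact asymptotic constant. In that regime no unbiased estimator exists. Even with a single segment, bias $\varepsilon/\sqrt m$ costs variance $\exp(\Theta(\varepsilon^{-2}))/m$.

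## 1. Introduction

Recommendation systems and medical decision tools are often assessed from logs, because trying a new policy on users is expensive and risky. This task is called *Off-Policy Evaluation (OPE)*. With many actions, importance weights become too variable to use. Marginalized Inverse Propensity Scoring (MIPS) (Saito & Joachims, 2022) weights by an action embedding instead, and Marginalized Doubly Robust (MDR) (Shimizu & Forastiere, 2023) adds a reward model. Both rely on having chosen the right embedding. A practitioner usually has several candidates, such as genre, director, and price, and the right one may differ between groups of users (Kiyohara et al., 2023). Shimizu and Forastiere close by asking for a way to obtain better embeddings, and for a triply robust combination of estimators that rest on different assumptions. Robins et al. (2007) raised a similar question for missing data.

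We find the optimal combination of $K$ candidates. It chooses one weight that approximately balances all of them, then removes most of the remaining bias with a nonlinear correction. Theorem 4.4 bounds its error and gives a matching lower bound over all estimators, separately for each pair of policies. The result separates double from triple robustness. In a finite design, if two candidates can be combined consistently, then they can be combined without bias at the parametric rate. With three candidates this fails, and Theorem 4.6 gives the exact price.

## 2. Background

A record consists of $z=(x,a,e)$ and a reward $r\in[0,1]$. The context $x\in\mathcal X$ is arbitrary. The action $a\in\mathcal A$ and the embeddings $e=(e^1,\dots,e^K)$, with $K\ge2$, take finitely many values. The behavior policy $\pi_b$ and the evaluation policy $\pi_e$ induce the laws
$$\mu=p(x)\pi_b(a|x)p(e|x,a),\qquad \nu=p(x)\pi_e(a|x)p(e|x,a).$$
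We treat these laws, which we call the *design*, as known. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$.

The logged data contain $n=Nm$ independent records, $m$ from each of $N$ observed segments. In segment $s$ we have $z\sim\mu$ and $\mathbb E[r|z]=q_s(z)$, where $q_s$ is unknown. The value of $\pi_e$ is
$$V=\frac1N\sum_{s=1}^N V_s,\qquad V_s=\mathbb E_\nu[q_s(z)].$$
The usual formulation is $N=1$. We measure accuracy by the Mean Squared Error (MSE), $\mathbb E(\hat V-V)^2$.

We fix a reward model $\hat q(z)\in[1/4,3/4]$, for instance $\hat q\equiv1/2$. The upper bounds need only $\hat q\in[0,1]$. Put $\Delta_s=q_s-\hat q$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

## 3. Existing Estimators

### 3.1 Inverse Propensity Scoring and Doubly Robust

For a weight $v\in L^2(\mu)$, define
$$\hat V(v)=\frac1n\sum_{i=1}^n\Big\{\mathbb E_\nu[\hat q\,|\,x_i]+v(z_i)\big(r_i-\hat q(z_i)\big)\Big\}.$$
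Its variance is at most $(1+\|v\|)^2/n$. The Doubly Robust estimator (Dudík et al., 2014) uses the Inverse Propensity Scoring (IPS) weight $v=\pi_e/\pi_b$. Without structure on the rewards this is essentially optimal (Wang et al., 2017), but $\|v\|^2$ can be of order $|\mathcal A|$.

### 3.2 Marginalized Doubly Robust

Let $H_k$ be the space of square-integrable functions of $(x,e^k)$, and let $P_k$ be the orthogonal projection onto it. More generally, our results allow $H_k$ to consist of the square-integrable functions $\theta(x)^\top\phi_k(z)$, where $\phi_k$ is a finite feature vector containing the constant $1$. A further reward model can therefore also be a candidate.

**Assumption 3.1 (Common Embedding Support).** For each $k$ there is $w_k\in H_k$ with $\mathbb E_\nu h=\langle w_k,h\rangle$ for all bounded $h\in H_k$.

For an embedding, $w_k=p(e^k|x,\pi_e)/p(e^k|x,\pi_b)$ is the marginal importance weight, and MDR is $\hat V(w_k)$. It is unbiased when every $\Delta_s$ lies in $H_k$, which is the local correctness condition of Saito et al. (2023). For constant $\hat q$, this says that the action has no direct effect on the expected reward.

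The condition has to be placed on $\Delta_s$. The unbiasedness proof of Shimizu and Forastiere under no direct effect tacitly takes $\hat q$ free of $a$. With a constant embedding and constant $q$, the bias of MDR is $\mathbb E_\nu\hat q-\mathbb E_\mu\hat q$.

**Assumption 3.2 (One Valid Candidate).** For each $s$, $\Delta_s\in H_1\cup\dots\cup H_K$.

Both assumptions hold throughout. The minimax risk is
$$R(N,m)=\inf_{\hat V}\,\sup\,\mathbb E(\hat V-V)^2,$$
where the infimum is over all estimators and the supremum is over all reward distributions satisfying Assumption 3.2.

If $\Delta_s\in H_k$, the part of $V_s$ that the weight $v$ misses is
$$\beta_s:=V_s-\mathbb E_\nu\hat q-\langle v,\Delta_s\rangle=\langle u_k,\Delta_s\rangle,\qquad u_k:=w_k-P_kv. \tag{1}$$
We call $\delta(v)=\max_k\|u_k\|$ the *imbalance* of $v$, and we put $\delta_*=\inf_v\delta(v)$.

### 3.3 Balancing Weights

If $\delta(v)=0$, then $\hat V(v)$ is unbiased under every candidate. This is the principle behind the pseudoinverse estimator (Swaminathan et al., 2017) and multiply robust calibration (Han & Wang, 2013). Such a weight may be as large as the IPS weight, or may not exist. Approximate balancing (Hirshberg & Wager, 2021) leaves the bias (1). Methods that learn an embedding (Cief et al., 2023; Chandak et al., 2025) also trade bias against variance, but do not determine the best possible tradeoff. The triply robust estimator of Liu et al. (2019) addresses a different problem, that of fitting the reward model under covariate shift.

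### 3.4 Estimators for Unions of Models

Cai and Low (2004) and Juditsky and Nemirovski (2020) estimate linear functionals on a union of $M$ convex sets. Their upper and lower bounds differ by a factor logarithmic in $M$. This essentially covers the MSE when $N=1$, and the min–max rule below is due to Juditsky and Nemirovski. In our problem $M=K^N$, so their gap grows at least linearly in $N$.

Polyanskiy and Wu (2019) reduce the estimation of averages such as $V$ to an optimization over pairs of priors, which must then be solved for each problem. Our main theorem in effect solves it for multiple robustness. The idea of gaining a logarithm through approximation and moment matching comes from Lepski et al. (1999) and Cai and Low (2011). Ma et al. (2022) used it for OPE in multi-armed bandits.

## 4. Proposed Estimator

### 4.1 Marginalized Multiply Robust

We require only that the candidates can be combined two at a time.

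**Assumption 4.1 (Pairwise Overlap).** There is $\rho\in[0,1)$ such that, for all $j\ne k$:

1. Some $w_{jk}\in L^2(\mu)$ has $P_jw_{jk}=w_j$ and $P_kw_{jk}=w_k$.
2. $|\langle f,g\rangle|\le\rho\|f\|\|g\|$ whenever $f\in H_j$ and $g\in H_k$ are orthogonal to $H_j\cap H_k$.

Intersections are taken in $L^2(\mu)$. Part 1 holds whenever the IPS weight exists and is square integrable, however large its norm. Part 2 holds for some $\rho<1$ whenever $\mathcal X$ is finite. It holds with $\rho=0$ for nested embeddings, and for embeddings that are independent given $x$ under $\mu$.

**The weight.** Put $L=\min\{m,\,1+\log N\}$ and
$$\boxed{\ \Lambda=\min_{v\in L^2(\mu)}\left\{\frac{\|v\|^2}{n}+\frac{\max_k\|w_k-P_kv\|^2}{mL}\right\}.\ } \tag{2}$$
The objective is strongly convex. Let $v$ be its minimizer.

**Pairwise estimates of the bias.** For $j<k$, let $u_{jk}$ be the projection of $w_{jk}-v$ onto $H_j+H_k$. Put $d=\binom K2$ and $\sigma^2=2\delta(v)^2/(1-\rho)$. Each record gives a vector
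$$Y=\big(u_{jk}(z)(r-\hat q(z))\big)_{j<k}\in\mathbb R^d.$$
For $t\in\mathbb R^d$, with the convention $t_{kj}=t_{jk}$, define
$$F(t)=\min_k\max_{j\ne k}t_{jk}.$$
For $K=3$ this is the median. We will see that $\beta_s=F(\mathbb EY)$ in segment $s$. We estimate $\beta_s$ from that segment in one of two ways.

**The plug-in correction.** Clip each coordinate of each $Y$ at $\pm\sigma\sqrt{m/\log(2d)}$, average over the segment, and apply $F$.

**The debiased correction.** Put $D=\sigma\sqrt{L/m}$, $\Omega=\sqrt{mL}/(8d\sigma)$, and $\lambda=m/16$.

1. Let $\tilde t$ be the average of the first $\lfloor m/2\rfloor$ vectors, with $\tilde t=0$ if $m=1$. Call the remaining vectors $Y'_1,Y'_2,\dots$
2. Let $G(y)$ be $F(y)-F(\tilde t)$ clipped at $\pm(2D-\|y-\tilde t\|_\infty)_+$, and put $\hat G(\omega)=\int G(y)\exp(-\mathrm i\omega^\top y)\,dy$.
3. Let $\psi$ be the characteristic function of the density proportional to $y^{-4}\sin^4(y/4)$. It vanishes outside $[-1,1]$.
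4. Draw $M\sim\mathrm{Poisson}(\lambda)$ and return
$$\hat\beta_s=F(\tilde t)+\frac{\mathbb I\{M\le m/2\}}{(2\pi)^d}\int\hat G(\omega)\prod_{l=1}^d\psi\Big(\frac{\omega_l}{\Omega}\Big)\prod_{i=1}^M\Big(1+\frac{\mathrm i\,\omega^\top Y'_i}{\lambda}\Big)d\omega .$$

The last product is the Poisson estimator of an exponential (see Beskos et al., 2006). The **M**arginalized **M**ultiply **R**obust estimator is
$$\hat V_{\rm MMR}=\hat V(v)+\frac1N\sum_{s=1}^N\hat\beta_s .$$
It uses the debiased correction if $K^6\le L\log K$, and the plug-in correction otherwise.

### 4.2 Theoretical Analysis

We begin with unbiasedness. Here nonlinear estimators can do no better than balancing weights. The argument is of Cramér–Rao type (compare Hirano & Porter, 2012).

**Proposition 4.2 (Unbiasedness).** An estimator with finite variance that is unbiased throughout Assumption 3.2 exists if and only if some $v$ has $\delta(v)=0$. The worst-case variance of any such estimator is at least $\min\{\|v\|^2:\delta(v)=0\}/(6n)$. See Appendix A for the proof.

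**Proposition 4.3 (Bias and Variance of the Corrections).** Suppose Assumption 4.1 holds. Build the corrections from any $v$ with $\delta(v)>0$ and any $L\in[1,m]$. The plug-in correction satisfies $\mathbb E(\hat\beta_s-\beta_s)^2\le C\sigma^2(\log K)/m$. The debiased correction satisfies
$$|\mathbb E\hat\beta_s-\beta_s|\le\frac{Cd^{3/2}\sigma}{\sqrt{mL}},\qquad \mathbb E(\hat\beta_s-\beta_s)^2\le\frac{Cd\sigma^2\exp(L/2)}{m}.$$
See Appendix B for the proof.

The extra variance averages out across segments, whereas bias does not. Our main result shows that this tradeoff is the best possible. For the minimizer $v$ of (2), and any versions $u_k\in H_k$ of its residuals, put
$$\kappa=\max_k\sup_z|u_k(z)|\,/\,\delta(v)\ \ge1 .$$
For embeddings and discrete $x$, we can take $\kappa^2$ to be at most the inverse of the smallest positive probability of a value of $(x,e^k)$. This bound does not involve the probabilities of individual actions.

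**Theorem 4.4 (Minimax Optimality of MMR).** For every design and all $N,m\ge1$,
$$R(N,m)\ \ge\ c\,\min\Big\{1,\frac{m}{\kappa^2L}\Big\}\,\Lambda .$$
Under Assumption 4.1,
$$R(N,m)\ \le\ \sup\mathbb E(\hat V_{\rm MMR}-V)^2\ \le\ \frac{C\min\{K^6,\,L\log K\}}{1-\rho}\,\Lambda .$$
See Appendix C for the proof.

Since $L\le m$, we have $R\asymp\Lambda$ at all sample sizes, with constants depending only on $(K,\rho,\kappa)$. The dependence on $\kappa$ disappears once $m\ge\kappa^2(1+\log N)$.

For $N=1$, $\Lambda$ is within a factor of two of $\max_k\|w_k\|^2/n$, the variance scale of MDR. As $N$ grows, (2) penalizes imbalance more heavily, with relative weight $N/L$.

**Corollary 4.5 (Three Regimes).** Fix a design with finite $\mathcal X$. Exactly one of the following holds, uniformly in $N$ and $m$, with constants depending on the design.

- **(I)** $\delta_*=0$, and $R\asymp1/(Nm)$.
- **(II)** $\delta_*>0$, every $w_{jk}$ exists, and $R\asymp 1/(m\min\{m,1+\log N\})$.
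- **(III)** Some $w_{jk}$ does not exist, and $R\asymp1$.

See Appendix D for the proof.

Regime II is impossible for $K=2$. Section 5 shows that it occurs for $K=3$. In that case the imbalance also determines the exact constant.

**Theorem 4.6 (Exact Price of Triple Robustness).** Fix a design in regime II with $K=3$ and $\hat q\equiv1/2$. Let $N,m\to\infty$ with $\log m=o(\log N)$ and $\log N=o(m)$. Then
$$R(N,m)=(1+o(1))\,\frac{\delta_*^2}{4m\log N}.$$
The lower bound holds for every fixed $K$. See Appendix E for the proof.

The analysis of many segments also settles the bias–variance tradeoff in the usual setting of one segment.

**Corollary 4.7 (Bias–Variance Tradeoff).** Fix a design in regime II and let $N=1$. There are $c,C$ depending on the design such that:

1. Every $\hat V(v)$ has worst-case bias at least $c$.
2. Every estimator with bounded variance has worst-case bias at least $c/n$.
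3. For $C/\sqrt n\le\varepsilon\le c$, the least worst-case variance among estimators with worst-case bias at most $\varepsilon/\sqrt n$ lies between $\exp(c/\varepsilon^2)/n$ and $\exp(C/\varepsilon^2)/n$.

See Appendix D for the proof.

Finally, the upper bound in Theorem 4.4 has to depend on both $K$ and $\rho$.

**Proposition 4.8 (Necessity of the Factors).**

1. For every large $K$ there is a design with $\rho\le1/\sqrt2$ such that $R\ge c\,(L\log K)\Lambda$ whenever $m\ge K^2$ and $\log N\le cK^{1/6}$.
2. For every $\rho\in[0,1)$ there is a design satisfying Assumption 4.1 with $K=2$ such that $R(1,n)\ge c\Lambda/(1-\rho)$ whenever $n\ge2/(1-\rho)$.

See Appendix F for the proof.

In particular, $K^6$ cannot be replaced by any power of $\log K$.

## 5. Synthetic Study

We work out one environment analytically. No simulation is involved.

### 5.1 Synthetic Data

There is one context, and $\hat q\equiv1/2$. Every movie belongs to exactly one of three genres, except for a movie $a_0$ that belongs to none. The embedding $e^k$ indicates genre $k$, so each segment reacts to one unknown genre. The evaluation policy always recommends $a_0$. The behavior policy gives probability $\eta\le1/4$ to $a_0$ and $p=(1-\eta)/3$ to each genre. Uniform logging over equally large genres gives $\eta=1/|\mathcal A|$.

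### 5.2 Results

Here $w_k=(1-e^k)/(1-p)$. We may take $w_{12}=e^3/p$, and similarly for the other pairs. Also $\rho=p/(1-p)\le1/2$ and $\kappa\le2$, so the constants in Theorem 4.4 are absolute.

The functions $g_k=1/3-e^k$ satisfy $\|g_k\|^2\le2/9$, $\mathbb E_\nu g_k=1/3$, and $\sum_kg_k=\mathbb I\{a=a_0\}$. Hence every $v$ obeys
$$1=\langle v,\mathbb I\{a=a_0\}\rangle+\sum_k\langle u_k,g_k\rangle\le\sqrt\eta\,\|v\|+\sqrt2\,\delta(v). \tag{3}$$
Cauchy–Schwarz gives $\Lambda\ge1/(\eta n+2mL)$. The IPS weight and the zero weight give $\Lambda\le\min\{1/(\eta n),\,3/(2mL)\}$.

By (3), either $\|v\|^2\ge1/(4\eta)$ or some $\langle u_k,g_k\rangle\ge1/6$. In the first case $\hat V(v)$ has variance at least $1/(16\eta n)$ under fair-coin rewards. In the second it has absolute bias at least $1/12$ at $\Delta_s\equiv g_k/2$. With Proposition 4.2, we obtain the following orders under uniform logging.

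| Class of estimators | Best worst-case MSE |
|---|---|
| Unbiased | $\lvert\mathcal A\rvert/n$ |
| $\hat V(v)$, including every fixed mixture of MDR estimators | $\min\{1,\lvert\mathcal A\rvert/n\}$ |
| All (attained by MMR) | $\min\{1/(mL),\lvert\mathcal A\rvert/n\}$ |

For $N=1$, MMR improves on every unbiased estimator by a factor of order $|\mathcal A|$. The gain lasts until $N/L$ reaches order $|\mathcal A|$.

If $a_0$ is a new movie, then $\eta=0$ and the design is in regime II. Equation (3) and the weight $v\equiv1$ give $\delta_*^2=1/2$. In the limit of Theorem 4.6, $R\sim1/(8m\log N)$.

## 6. Conclusion and Future Work

We characterized the cost of being robust to any one of $K$ action embeddings. The program (2) gives the minimax risk, and MMR attains it. From three candidates on, a consistent estimator can exist even though no weighting estimator is uniformly consistent and no estimator is unbiased.

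Our analysis assumes a known design shared by equally large segments, and removing either restriction would be useful. The best power of $K$ in Theorem 4.4 lies between $1/6$ and $6$. The exact constant for $K\ge4$ is open, as is a formula that stays sharp for every design as $\rho\to1$.

## References

- Beskos, A., Papaspiliopoulos, O., Roberts, G. O., and Fearnhead, P. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *JRSS B*, 2006.
- Cai, T. T. and Low, M. G. Minimax estimation of linear functionals over nonconvex parameter spaces. *Ann. Statist.*, 2004.
- Cai, T. T. and Low, M. G. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.
- Chandak, K., Liu, V., and Lee, H. Context-action embedding learning for off-policy evaluation in contextual bandits. arXiv:2509.00648, 2025.
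- Cief, M. et al. Learning action embeddings for off-policy evaluation. arXiv:2305.03954, 2023.
- Dudík, M., Erhan, D., Langford, J., and Li, L. Doubly robust policy evaluation and optimization. *Statist. Sci.*, 2014.
- Han, P. and Wang, L. Estimation with missing data: beyond double robustness. *Biometrika*, 2013.
- Hirano, K. and Porter, J. R. Impossibility results for nondifferentiable functionals. *Econometrica*, 2012.
- Hirshberg, D. A. and Wager, S. Augmented minimax linear estimation. *Ann. Statist.*, 2021.
- Juditsky, A. and Nemirovski, A. Near-optimal recovery of linear and N-convex functions on unions of convex sets. *Information and Inference*, 2020.
- Kiyohara, H. et al. Off-policy evaluation of ranking policies under diverse user behavior. *KDD*, 2023.
- Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.
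- Liu, A., Liu, H., Anandkumar, A., and Yue, Y. Triply robust off-policy evaluation. arXiv:1911.05811, 2019.
- Ma, C., Zhu, B., Jiao, J., and Wainwright, M. J. Minimax off-policy evaluation for multi-armed bandits. *IEEE Trans. Inf. Theory*, 2022.
- Nisan, N. and Szegedy, M. On the degree of Boolean functions as real polynomials. *Comput. Complexity*, 1994.
- Polyanskiy, Y., Suresh, A. T., and Wu, Y. Sample complexity of population recovery. *COLT*, 2017.
- Polyanskiy, Y. and Wu, Y. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.
- Riesz, M. Eine trigonometrische Interpolationsformel und einige Ungleichungen für Polynome. *Jahresber. DMV*, 1914.
- Robins, J., Sued, M., Lei-Gomez, Q., and Rotnitzky, A. Comment: Performance of double-robust estimators when "inverse probability" weights are highly variable. *Statist. Sci.*, 2007.
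- Saito, Y. and Joachims, T. Off-policy evaluation for large action spaces via embeddings. *ICML*, 2022.
- Saito, Y., Ren, Q., and Joachims, T. Off-policy evaluation for large action spaces via conjunct effect modeling. *ICML*, 2023.
- Shimizu, T. and Forastiere, L. Doubly robust estimator for off-policy evaluation with large action spaces. arXiv:2308.03443, 2023.
- Swaminathan, A. et al. Off-policy evaluation for slate recommendation. *NeurIPS*, 2017.
- Wang, Y.-X., Agarwal, A., and Dudík, M. Optimal and adaptive off-policy evaluation in contextual bandits. *ICML*, 2017.

## A. Proof of the unbiasedness criterion

All our lower bounds use Bernoulli rewards. Let $\mathbb E_0$ denote expectation when every $q_s=\hat q$, and put $\xi=(r-\hat q)/(\hat q(1-\hat q))$. Then $\mathbb E_0[\xi|z]=0$ and $\mathbb E_0[\xi^2|z]\le6$. A record with mean reward $\hat q+\Delta$ has likelihood ratio $1+\Delta(z)\xi$.

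Sufficiency in Proposition 4.2 follows from (1). Conversely, let $\hat V$ be unbiased, and take a bounded $h\in H_k$. Setting every $\Delta_s=th$ gives, for small $|t|$,
$$\mathbb E_0\Big[\hat V\prod_{i=1}^n(1+th(z_i)\xi_i)\Big]=\mathbb E_\nu\hat q+t\langle w_k,h\rangle .$$
Define $v(z)=\sum_i\mathbb E_0[\hat V\xi_i\,|\,z_i=z]$, which lies in $L^2(\mu)$. Comparing coefficients of $t$ gives $\langle v,h\rangle=\langle w_k,h\rangle$.

Bounded functions are dense in $H_k$, as one sees by multiplying by indicators of sets of contexts. Hence $P_kv=w_k$ for every $k$. Finally,
$$\|v\|^2=\mathrm{Cov}_0\Big(\hat V,\sum_iv(z_i)\xi_i\Big)\le\sqrt{6n\,\mathrm{Var}_0\hat V}\ \|v\|.\qquad\square$$

## B. Proof of the bias and variance of the corrections

**Size of the pair weights.** Write $y\in H_j+H_k$ as $g+f_j+f_k$, where $g\in H_j\cap H_k$, and where $f_j\in H_j$ and $f_k\in H_k$ are orthogonal to that intersection. Assumption 4.1 gives
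$$\|y\|^2\ge(1-\rho)\big(\|g+f_j\|^2+\|f_k\|^2\big).$$
In particular, $H_j+H_k$ is closed. For $y=u_{jk}$ we have $P_jy=u_j$ and $P_ky=u_k$. Therefore
$$\|y\|^2=\langle u_j,g+f_j\rangle+\langle u_k,f_k\rangle\le\sigma\|y\|.$$
So each coordinate of $Y$ has second moment at most $\sigma^2$.

**The target.** Let $t=\mathbb EY$, and suppose $\Delta_s\in H_k$. For every $j\neq k$,
$$t_{jk}=\langle u_{jk},\Delta_s\rangle=\langle u_k,\Delta_s\rangle=\beta_s.$$
Row $k$ of $t$ is thus constant, and every other row contains one of its entries. Hence $F(t)=\beta_s$. Note also that $F$ is 1-Lipschitz for $\|\cdot\|_\infty$.

**Plug-in correction.** Put $\ell=\log(2d)$, and let $\hat t$ be the clipped average. Clipping changes each mean by at most $\sigma\sqrt{\ell/m}$. By Bernstein's inequality and a union bound, with probability at least $1-\exp(-y)$,
$$\|\hat t-t\|_\infty\le C\sigma\Big(\sqrt{\frac{\ell+y}{m}}+\frac{\ell+y}{\sqrt{m\ell}}\Big).$$
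Integration gives $\mathbb E\|\hat t-t\|_\infty^2\le C\sigma^2\ell/m$, and $\ell\le2\log K$.

**Debiased correction.** The pilot estimate satisfies $\mathbb E\|\tilde t-t\|_\infty^2\le3d\sigma^2/m$. For the analysis, extend $Y'_1,Y'_2,\dots$ to an infinite i.i.d. sequence. Let $Z(\omega)$ be the product over $i\le M$. The Poisson generating function gives, for $\|\omega\|_\infty\le\Omega$,
$$\mathbb EZ(\omega)=\exp(\mathrm i\omega^\top t),\qquad \mathbb E|Z(\omega)|^2=\exp\Big(\frac{\mathbb E(\omega^\top Y)^2}{\lambda}\Big)\le\exp\Big(\frac{d^2\Omega^2\sigma^2}{\lambda}\Big)=\exp(L/4). \tag{4}$$

Write $\hat\beta_s=F(\tilde t)+\mathbb I\{M\le m/2\}W$. The variable $W$ is real, by the symmetry $\omega\mapsto-\omega$. The function $G$ is 1-Lipschitz, bounded by $D$, and supported on a cube of side $4D$. Hence
$$(2\pi)^{-d}\int_{[-\Omega,\Omega]^d}|\hat G|\le D\Big(\frac{4D\Omega}{\pi}\Big)^d=D\Big(\frac{L}{2\pi d}\Big)^d\le D\exp(L/16).$$
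The last step uses $\log y\le y\exp(-1)$. Minkowski's inequality and (4) now give $\mathbb EW^2\le D^2\exp(3L/8)$. Therefore
$$\mathbb E(\hat\beta_s-\beta_s)^2\le\frac{6d\sigma^2}{m}+\frac{2\sigma^2L\exp(3L/8)}{m}\le\frac{Cd\sigma^2\exp(L/2)}{m}.$$

The bias has three sources.

1. *Clipping.* The difference $F(t)-F(\tilde t)-G(t)$ vanishes when $\|t-\tilde t\|_\infty\le D$. Its absolute value is always at most $\|t-\tilde t\|_\infty$. Its absolute mean is thus at most $\mathbb E\|t-\tilde t\|_\infty^2/D\le3d\sigma/\sqrt{mL}$.
2. *Smoothing.* Let $U$ have independent coordinates with characteristic function $\psi$. These have finite variance. Fourier inversion gives $\mathbb E[W|\tilde t]=\mathbb E_U\,G(t+U/\Omega)$. This differs from $G(t)$ by at most $C\sqrt d/\Omega\le Cd^{3/2}\sigma/\sqrt{mL}$.
3. *Truncation.* Chernoff's bound gives $\mathbb P(M>m/2)\le\exp(-m/2)$. By Cauchy–Schwarz and $L\le m$, the indicator changes the mean by at most
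$$D\exp(3L/16-m/4)\le\sigma\exp(-m/16)\le16\sigma/\sqrt{mL}.$$

Adding the three bounds proves Proposition 4.3. $\square$

## C. Proof of the minimax optimality of MMR

Let $v$ minimize (2), and put $\delta=\delta(v)$ and $\tau=1/(mL)$. We have $\tau\ge1/n$ and $1=\langle w_k,1\rangle\le\|w_k\|\le\|v\|+\delta$. Hence
$$1/n\le\|w_k\|^2/n\le2\Lambda . \tag{5}$$
The optimality condition for (2) gives a probability vector $\alpha$, supported on $\{k:\|u_k\|=\delta\}$, such that
$$v/n=\tau\sum_k\alpha_ku_k . \tag{6}$$
In particular $\delta>0$, since otherwise $v=0$ and then $w_k=0$.

### Upper bound

By (1),
$$\hat V_{\rm MMR}-V=\big(\hat V(v)-\mathbb E\hat V(v)\big)+\frac1N\sum_s(\hat\beta_s-\beta_s).$$
By (5), the first term has second moment at most $C\Lambda$. With the plug-in correction, the second term has second moment at most $C\sigma^2\tau L\log K$. With the debiased correction, independence of the segments and $N\ge\exp(L-1)$ bound it by
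$$Cd^3\sigma^2\tau+\frac{Cd\sigma^2\exp(L/2)}{mN}\le Cd^3\sigma^2\tau .$$
It remains to note that $\sigma^2\tau\le2\Lambda/(1-\rho)$ and $d^3\le K^6$.

### Lower bound

The idea is to mix over valid reward functions so that the data appear to move in the direction $\sum_k\alpha_ku_k$. This direction need not belong to any candidate, and by (6) it is hard to detect.

**Step 1: two tools.** Let $\Pi,\Pi'$ be priors on the model. Let $\chi^2$ be the chi-square divergence of the data law under $\Pi'$ from the data law under $\Pi$. Then
$$|\mathbb E_{\Pi'}V-\mathbb E_\Pi V|\le(2+\chi)\sqrt R+\chi\,\mathrm{sd}_\Pi(V). \tag{7}$$
This is an inequality of the type used by Cai and Low (2011). To prove it, let $\hat V$ have worst-case MSE $R'$. Under either prior, the means of $\hat V$ and $V$ differ by at most $\sqrt{R'}$. Cauchy–Schwarz gives
$$|\mathbb E_{\Pi'}\hat V-\mathbb E_\Pi\hat V|\le\chi\,\mathrm{sd}_\Pi(\hat V)\le\chi\big(\sqrt{R'}+\mathrm{sd}_\Pi V\big).$$
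Add these bounds and let $R'\downarrow R$.

Next, for an integer $J\ge1$ and $l=1,\dots,2J$, put
$$\theta_l=\frac{(2l-1)\pi}{2J},\qquad\gamma_l=\frac1{4J^2\sin^2(\theta_l/2)},\qquad\varsigma_l=(-1)^{l+1}.$$
The interpolation formula of Riesz (1914) states that every trigonometric polynomial $g$ of degree at most $J$ satisfies
$$\sum_l\gamma_l\varsigma_l\,g(\theta_l)=g'(0)/J. \tag{8}$$
Taking $g=\sin J\theta$ and $g=1$ shows that $\gamma_l$ and $\gamma_l(1\pm\varsigma_l)$ are probability vectors.

Put $t_l=J\sin\theta_l$ and $M_j=\sum_l\gamma_l\varsigma_lt_l^j$. By (8), $M_j=\mathbb I\{j=1\}$ for $0\le j\le J$. Moreover, $|M_j|\le J^j$ for all $j$, and
$$\sum_l\gamma_lt_l^2=\sum_l\cos^2(\theta_l/2)=J.$$

**Step 2: the priors.** We may assume $\kappa<\infty$. Set
$$J=\lceil L\rceil\le2L,\qquad\varepsilon=\min\Big\{\frac1{24},\frac{\sqrt{m/L}}{8\kappa}\Big\},\qquad h_k=\frac{\varepsilon\tau}{\sqrt\Lambda}u_k .$$
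Using (6) and $\Lambda=\|v\|^2/n+\tau\delta^2$, we obtain
$$\|h_k\|^2\le\varepsilon^2\tau,\qquad\Big\|\sum_k\alpha_kh_k\Big\|^2\le\frac{\varepsilon^2}n,\qquad J\sup_z|h_k|\le\frac14,$$
and
$$\sum_k\alpha_k\langle w_k,h_k\rangle=\frac{\varepsilon\tau}{\sqrt\Lambda}\Big(\delta^2+\frac{\|v\|^2}{n\tau}\Big)=\varepsilon\sqrt\Lambda .$$

Under both priors the segments are independent. With probability $1/2$, set $\Delta_s=0$. Otherwise draw $k\sim\alpha$ and set $\Delta_s=t_lh_k$, where $l$ has law $\gamma_l$ under $\Pi$ and law $\gamma_l(1+\varsigma_l)$ under $\Pi'$. Every draw satisfies Assumption 3.2 and has $q_s\in[0,1]$. By Step 1 and (5),
$$\mathbb E_{\Pi'}V-\mathbb E_\Pi V=\frac{\varepsilon\sqrt\Lambda}2,\qquad\mathrm{Var}_\Pi V\le\frac J{2N}\,\varepsilon^2\tau\max_k\|w_k\|^2\le2\varepsilon^2\Lambda . \tag{9}$$

**Step 3: the divergence.** Let $f,f'$ be the mixture likelihood ratios of one segment under $\Pi,\Pi'$. Then $f\ge1/2$. Let $S_{j,k}$ be the $j$th elementary symmetric polynomial in the $m$ variables $h_k(z_i)\xi_i$. Expanding the likelihood gives
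$$f'-f=\frac12\sum_{j=0}^mM_j\sum_k\alpha_kS_{j,k}.$$
Terms with different $j$ are orthogonal under $\mathbb E_0$. For $j=1$,
$$\mathbb E_0\Big(\sum_k\alpha_kS_{1,k}\Big)^2\le6m\varepsilon^2/n=6\varepsilon^2/N.$$
For $j>J$, convexity and $\binom mj\le(2.72\,m/J)^j$ give
$$M_j^2\,\mathbb E_0\Big(\sum_k\alpha_kS_{j,k}\Big)^2\le J^{2j}\binom mj(6\varepsilon^2\tau)^j\le(33\varepsilon^2)^j .$$
Such terms occur only if $J<m$, in which case $J\ge1+\log N$. Their sum is then at most $33\varepsilon^2\sum_{j\ge J}\exp(-j)\le20\varepsilon^2/N$.

It follows that $\mathbb E_0[(f'-f)^2/f]\le13\varepsilon^2/N$. For all $N$ segments together, $\chi^2\le\exp(13\varepsilon^2)-1\le16\varepsilon^2$.

**Step 4: conclusion.** By (7) and (9),
$$\varepsilon\sqrt\Lambda/2\le(2+4\varepsilon)\sqrt R+4\sqrt2\,\varepsilon^2\sqrt\Lambda .$$
Since $\varepsilon\le1/24$, this yields $R\ge\varepsilon^2\Lambda/81$. $\square$

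## D. Proof of the three regimes and the tradeoff

Constants in this appendix depend on the design.

**Corollary 4.5.** In finite dimension, $\delta_*$ is attained and part 2 of Assumption 4.1 holds. Equivalence of norms lets us choose versions for which $\kappa$ is bounded uniformly in $N$ and $m$. Hence $R\asymp\Lambda$ whenever every $w_{jk}$ exists.

In regime I, a weight with $\delta(v)=0$ serves as every $w_{jk}$ and gives $\Lambda\le C/n$. Equation (5) gives the reverse bound.

In regime II, $\delta_*^2\le mL\Lambda\le\delta(0)^2$.

In regime III, some linear system $P_jv=w_j$, $P_kv=w_k$ has no solution. By linear algebra there are $h_j\in H_j$ and $h_k\in H_k$ that are equal $\mu$-almost everywhere and have $\langle w_j,h_j\rangle\ne\langle w_k,h_k\rangle$. For a small fixed $t$, the choices $\Delta_s\equiv th_j$ and $\Delta_s\equiv th_k$ give the same data law and different values. $\square$

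**Corollary 4.7.** For part 1, choose $k$ with $\|u_k\|\ge\delta_*$ and apply (1) with $\Delta=cu_k/\|u_k\|$.

Now let an estimator have worst-case bias $b$ and worst-case variance $S^2$. Apply it to each of $N$ segments of size $n$ and average. Corollary 4.5 gives, for every $N$,
$$b^2+\frac{S^2}N\ge\frac{c_1}{n\min\{n,1+\log N\}}.$$
Letting $N\to\infty$ proves part 2.

If $b\le\varepsilon/\sqrt n$, take $N=\lfloor\exp(c_1/(2\varepsilon^2)-1)\rfloor$. For small $\varepsilon$ this gives $S^2\ge N\varepsilon^2/n\ge\exp(c/\varepsilon^2)/n$. For the upper bound in part 3, apply Proposition 4.3 with $v=0$ and $L=C/\varepsilon^2$. $\square$

## E. Proof of the exact price of triple robustness

Fix $\varepsilon\in(0,1/4)$. Constants here may depend on $\varepsilon$ and the design. Let $v$ satisfy $\delta(v)=\delta_*$, and define $u_k$ and $u_{jk}$ from it.

### Upper bound

**Step 1: powers of the bias are polynomials.** Let $P_0$ be the projection onto $H_0=H_1\cap H_2\cap H_3$. The vectors $P_0u_k$ coincide, because $P_0u_j=P_0u_{jk}=P_0u_k$. Adding their common value to $v$ does not increase $\delta(v)$. We may therefore assume that all $u_k$ and $u_{jk}$ are orthogonal to $H_0$.

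Consider the linear forms $y_k=\langle u_k,\Delta\rangle$ and $t_{jk}=\langle u_{jk},\Delta\rangle$. On $H_\cup=H_1\cup H_2\cup H_3$, the bias $\beta$ of (1) equals $y_k$ on $H_k$, and it equals $t_{jk}$ on $H_j\cup H_k$.

If a linear form $\ell$ vanishes on $H_3$, then $\beta^i\ell=t_{12}^i\ell$ on $H_\cup$. The same holds with the indices permuted. Since $H_0^\perp=H_1^\perp+H_2^\perp+H_3^\perp$, the function $\beta^i\ell$ agrees on $H_\cup$ with a polynomial of degree at most $i+1$ whenever $\ell$ vanishes on $H_0$.

Also, $(\beta-t_{12})(\beta-t_{13})=0$ on $H_\cup$. Thus, for $j\ge2$,
$$\beta^j=\beta^{j-1}(t_{12}+t_{13})-\beta^{j-2}t_{12}t_{13}$$
agrees on $H_\cup$ with a polynomial of degree at most $j$.

**Step 2: approximation.** Put $\Omega=2(1-\varepsilon)\sqrt{m\log N}/\delta_*$ and
$$\Psi(y)=\int_0^\Omega\Big(1-\frac\omega\Omega\Big)\sin(\omega y)\,d\omega,\qquad\text{so that}\quad y^2\Psi(y)=y-\frac{\sin\Omega y}{\Omega}.$$
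On $H_\cup$ we have $\beta\in\{y_1,y_2,y_3\}$. Newton's interpolation formula is therefore exact at $\beta$:
$$\beta-\frac{\sin\Omega\beta}\Omega=\sum_{i=1}^3Q_i\,\Psi[y_1,\dots,y_i],\qquad Q_i=\beta^2\prod_{l<i}(\beta-y_l). \tag{10}$$
By Step 1, each $Q_i$ agrees with a fixed polynomial in $\Delta$ of degree at most four.

The Hermite–Genocchi formula writes the divided difference $\Psi[y_1,\dots,y_i]$ as an average of $\Psi^{(i-1)}/(i-1)!$ over convex combinations of the nodes. Hence it equals $\int\exp(\mathrm i\langle f,\Delta\rangle)\,d\eta_i(f)$ for a known complex measure $\eta_i$. This measure has total variation at most $\Omega^i$ and is supported on $\{\|f\|\le\Omega\delta_*\}$.

**Step 3: estimation.** We have $\langle f,\Delta\rangle=\mathbb E[f(z)(r-1/2)]$. So four records give a bounded unbiased estimate of each $Q_i$.

From the other records, estimate $\exp(\mathrm i\langle f,\Delta\rangle)$ by the Poisson product of (4) with $\lambda=(1-\varepsilon)m$. Its second moment is at most
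$$\exp\big(\|f\|^2/(4\lambda)\big)\le N^{1-\varepsilon}.$$
Substitute both estimates in (10) and take the real part. Return zero if $M>m-4$, which has probability at most $\exp(-cm)$ for large $m$.

The resulting $\hat\beta_s$ has second moment at most $C\Omega^6N^{1-\varepsilon}$. Its bias for $\beta_s$ is at most
$$1/\Omega+C\Omega^3\sqrt N\exp(-cm/2)=(1+o(1))/\Omega.$$
Since $\Omega=N^{o(1)}$, the estimator $\hat V(v)+N^{-1}\sum_s\hat\beta_s$ has variance $o(\Omega^{-2})$. Thus $R\le(1+o(1))\Omega^{-2}$. Let $\varepsilon\downarrow0$.

### Lower bound

Here $K$ is arbitrary and fixed. The optimality condition for $\delta_*$ gives a probability vector $\alpha$, supported on $\{k:\|u_k\|=\delta_*\}$, with $\sum_k\alpha_ku_k=0$. Put $h_k=u_k/\delta_*$. Then $\|h_k\|\le1$ and $\sum_k\alpha_k\langle w_k,h_k\rangle=\delta_*$.

Choose $T>0$ with $4T\max_k\sup_z|h_k|\le\varepsilon$, and set
$$A=\frac{1+\varepsilon}{1-\varepsilon},\qquad\zeta=\frac{\sqrt{(\log N)/m}}{2AT},\qquad J=\Big\lceil\frac{(1+\varepsilon)\log N}{\zeta}\Big\rceil .$$
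Since $\zeta\to0$, eventually $\cosh\zeta\le2$ and $\sinh^2\zeta\le(1+\varepsilon)\zeta^2$.

**Step 1: the priors.** Under $\Pi_\pm$ the segments are independent. Draw $k\sim\alpha$ and set $\Delta_s=th_k$, with $t$ chosen as follows.

- With probability $\varepsilon$, let $t=T\cosh\zeta\,\sin\theta$, where $\theta$ is uniform on $[0,2\pi]$.
- Otherwise, let $t=T\sin\theta_l$, where $l$ has law $\gamma_l(1\pm\varsigma_l)$.

By (8), the prior means $V_\pm$ of $V$ differ by $2\Gamma$, where
$$\Gamma=\frac{(1-\varepsilon)T\delta_*}J\sim\frac{\delta_*}{2A^2\sqrt{m\log N}}.$$

**Step 2: the likelihood has small high frequencies.** The likelihood ratio of one segment is $p_k(t)=\prod_{i=1}^m(1+th_k(z_i)\xi_i)$, where now $\xi_i=\pm2$. Let $E$ be the event that $\sum_ih_k(z_i)^2\le(1+\varepsilon)m$ for all $k$. By Hoeffding's inequality, $\mathbb P(E^c)\le K\exp(-cm)$ under every reward law.

For real $t,t',y$ with $|ty|\le\varepsilon$,
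$$|1+(t+\mathrm it')y|\le(1+ty)\exp\Big(\frac{t'^2y^2}{2(1-\varepsilon)^2}\Big).$$
Put $g_k(\theta)=p_k(T\sin\theta)$, a trigonometric polynomial of degree at most $m$. On $E$, it follows that
$$|g_k(\theta\pm\mathrm i\zeta)|\le p_k(T\cosh\zeta\,\sin\theta)\exp(2A^2mT^2\zeta^2)=\sqrt N\,p_k(T\cosh\zeta\,\sin\theta).$$
Let $\bar f_k$ be the average of $p_k(T\cosh\zeta\,\sin\theta)$ over $\theta$. Shifting the contour shows that every Fourier coefficient of $g_k$ with index $|j|>J$ has modulus at most
$$\exp(-J\zeta)\sqrt N\,\bar f_k\le N^{-1/2-\varepsilon}\bar f_k.$$

**Step 3: conclusion.** Formula (8) is exact for the frequencies $|j|\le J$. There are at most $2m$ other frequencies, and on each of them its error is at most $1+|j|/J\le2m$. Moreover, $\sum_k\alpha_kg_k'(0)=0$ almost surely.

Put $\bar f=\sum_k\alpha_k\bar f_k$. The mixture likelihood ratios $f_\pm$ of one segment then satisfy $f_\pm\ge\varepsilon\bar f$ and, on $E$,
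$$|f_+-f_-|\le8m^2N^{-1/2-\varepsilon}\bar f .$$
Since $\mathbb E_0\bar f=1$,
$$\mathbb E_0\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le32\,\varepsilon^{-1}m^4N^{-1-2\varepsilon}+2K\exp(-cm)=o(1/N).$$
The total variation distance between the two laws of the full data therefore tends to zero.

Every estimator satisfies $(\hat V-V_+)^2+(\hat V-V_-)^2\ge2\Gamma^2$. So $\mathbb E_{\Pi_\pm}(\hat V-V_\pm)^2\ge(1-o(1))\Gamma^2$ for one of the two signs. Under either prior, $\mathrm{sd}(V)\le N^{-1/2}=o(\Gamma)$. Hence $R\ge(1-o(1))\Gamma^2$. Let $\varepsilon\downarrow0$. $\square$

## F. Proof of the necessity of the factors

Both examples have one context and $\hat q\equiv1/2$.

**Part 1.** The construction is related to noisy population recovery (Polyanskiy et al., 2017). Put $I=K-1$. The behavior policy is uniform on the actions $0,\dots,I$, and the evaluation policy chooses a further action $a_*$. Index the embeddings by $0,\dots,I$. Let $e^0=\mathbb I\{a=0\}$. For $k\ge1$, let $e^k$ merge the actions $0,k,a_*$ and distinguish all others.

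Pair weights are $w_{0k}=K\,\mathbb I\{a=k\}$ and, for $j,k\ge1$, $w_{jk}=K\,\mathbb I\{a=0\}$. For $k\ge1$, $H_k$ is the hyperplane $h(0)=h(k)$, and the normals of two such hyperplanes have cosine $1/2$. The intersection $H_0\cap H_k$ consists of the constants, and the centered $e^0$ has cosine at least $1/\sqrt2$ with the normal of $H_k$. Thus $\rho\le1/\sqrt2$. The zero weight gives $\Lambda\le K/(mL)$.

Put $b^2=K\log I/(24m)$, so that $b\le1/2$. For $S\subseteq\{1,\dots,I\}$, let $\Delta_S=b\,\mathbb I\{a\in S\cup\{0\}\}$ on the logged actions, and let $\Delta_S(a_*)=b\,\mathbb I\{S\ne\emptyset\}$. Then $\Delta_\emptyset\in H_0$, and $\Delta_S\in H_k$ for each $k\in S$.

Let $p_S$ be the likelihood ratio of one segment relative to $\Delta_\emptyset$. Then
$$\mathbb E_\emptyset[p_Sp_{S'}]=\varphi(|S\cap S'|),\qquad\varphi(i)=(1+4b^2i/K)^m=\sum_ja_j\binom ij .$$
The forward differences $a_j$ are nonnegative, because $\varphi$ is a polynomial with nonnegative coefficients. Hence $a_j\le\varphi(j)\le I^{j/6}$.

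Let $W=\lfloor I^{1/3}\rfloor$. A polynomial within $1/3$ of $\mathbb I\{i=0\}$ on $\{0,\dots,W\}$ has degree at least $c_0\sqrt W$ (Nisan & Szegedy, 1994). Let $J$ be the largest integer below $c_0\sqrt W$. Linear programming duality gives a signed measure $\varsigma$ on $\{0,\dots,W\}$ that has total variation one, has $\varsigma(0)\ge1/3$, and annihilates all polynomials of degree at most $J$.

Spread each mass $\varsigma(i)$ uniformly over the sets of size $i$. Counting the common subsets of size $j$ gives, for large $K$,
$$\mathbb E_\emptyset\Big(\sum_S\varsigma(S)p_S\Big)^2=\sum_ja_j\binom Ij\left(\sum_i\varsigma(i)\frac{\binom ij}{\binom Ij}\right)^2\le\sum_{j>J}\Big(\frac{I^{1/6}W^2}I\Big)^j\le\exp(-J).$$

In each segment independently, use the priors $\Pi=\frac12(\text{point mass at }\emptyset)+\frac12|\varsigma|$ and $\Pi'=\Pi+\frac12\varsigma$. The divergence for one segment is at most $\exp(-J)$. If $\log N\le cK^{1/6}$ with $c$ small and $K$ large, the full data therefore have $\chi\le1/12$. The prior means of $V$ differ by at least $b/6$, and $\mathrm{sd}_\Pi V\le b$. By (7),
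$$R\ge cb^2\ge c'(L\log K)\Lambda.$$

**Part 2.** Let the action be $(e^1,e^2)\in\{0,1\}^2$. Under $\mu$, let the two coordinates be fair bits that differ with probability $\eta=(1-\rho)/2$. Their correlation is $\rho$. Let $\pi_e$ choose $(1,0)$. Then $\|w_k\|^2=2$, so $\Lambda\le2/n$.

Put $t=c/\sqrt{\eta n}$. The alternatives $\Delta=t(e^1-1/2)$ and $\Delta=t(e^2-1/2)$ have values that differ by $t$. The Kullback–Leibler divergence between their data laws is at most $Cn\eta t^2=Cc^2$. Le Cam's two-point bound gives
$$R\ge c'/(\eta n)\ge c'\Lambda/(1-\rho).\qquad\square$$
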